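# The Complexity of Following SHAP-Score-Based Explanations to Acceptance

Claude

*Autonomous unpublished manuscript*

## Abstract

A person rejected by a classifier is often shown the SHAP-scores of their features as the reasons for the decision. We study what happens if they act on these reasons: they flip a feature with a negative score, receive a new explanation, and repeat. For every Boolean classifier that accepts some entity, and every product distribution with full support, this process ends in acceptance. Our main result is that it ends quickly if each feature is chosen with probability proportional to the magnitude of its negative score. With $n$ features and the uniform distribution, the expected number of steps is $O(n^3)$ from every entity, with no assumption on the structure of the classifier. A run of $O(n^2)$ steps always exists, and this bound is tight. In contrast, every deterministic rule needs $2^{\Omega(n)}$ steps on some classifier. The rule that flips the most negative feature needs $2^{\Omega(n)}$ steps already on decision trees of polynomial size, and predicting where it ends is PSPACE-complete.

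## 1 Introduction

The SHAP-score (Lundberg and Lee 2017) explains a classification by assigning a number to each feature of the classified entity. Arenas, Barceló, Bertossi and Monet (2021) proved that, under product distributions, it can be computed in polynomial time for deterministic and decomposable Boolean circuits, and in particular for decision trees. They motivate the score with a rejected loan application, and they read a negative score as a feature value that pushes the classifier towards rejection. Their hardness results rest on an identity that holds at *every* entity: the scores add up to the decision minus the acceptance probability.

The same identity says that a rejected applicant is always shown at least one negative score. The obvious reaction is to change that feature and apply again. But one change can alter all the scores, so the next explanation may blame a feature that the previous one praised. This leads to the question of this paper: *does an applicant who keeps following the explanations get accepted, and after how many steps?*

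**Example 1.1.** A bank accepts the applicants who are employed (**emp**) and hold exactly one of two credit products (**card** and **car**). Under the uniform distribution, the scores at three rejected entities are as follows.

| (**emp**, **card**, **car**) | **emp** | **card** | **car** |
|---|---|---|---|
| $(0,0,0)$ | $-1/6$ | $-1/24$ | $-1/24$ |
| $(1,0,0)$ | $1/6$ | $-5/24$ | $-5/24$ |
| $(0,1,0)$ | $-1/3$ | $1/24$ | $1/24$ |

The first explanation blames all three features. Changing any one of them does not lead to acceptance, and neither does changing all of them. An applicant who changes one blamed feature at a time, and asks for a new explanation in between, is accepted after two steps. ∎

We consider Boolean classifiers over $n$ binary features. Our contributions are the following.

1. Following the explanations always ends in acceptance. Under the *proportional rule*, which picks a blamed feature with probability proportional to the magnitude of its score, the expected number of steps is polynomial for **every classifier and every starting entity**. It is $O(n^3)$ under the uniform distribution, and at most $n$ for a random rejected applicant.

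2. Under the uniform distribution there is always a way of following the explanations that takes $O(n^2)$ steps, and sometimes every way takes $\Omega(n^2)$ steps.

3. Randomness is necessary: every deterministic rule takes $2^{\Omega(n)}$ steps on some classifier. The *greedy rule*, which changes the most blamed feature, does so on decision trees of polynomial size, and predicting its outcome on decision trees is PSPACE-complete. Each single explanation is easy to compute on these trees, and acceptance is one flip away throughout the run.

Earlier work on acting upon SHAP-scores concerns a single explanation, and its general conclusions are negative. The scores may fail to predict the effect of changing a feature (Bilodeau et al. 2024), may highlight features whose change does not alter the decision (Cheon et al. 2025), and may favor irrelevant features (Huang and Marques-Silva 2024). Fokkema, de Heide and van Erven (2023) show that attributions cannot in general be both robust and useful for recourse. Ramon et al. (2020) and Albini et al. (2022) derive changes from one vector of scores and evaluate them empirically. Zhou (2023) studies repeated requests for counterfactual explanations, which name an accepted entity directly. We know of no earlier bound on the number of steps needed to follow SHAP-scores.

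Termination comes from a known potential function. This is the potential of Hart and Mas-Colell (1989), whose connection with potential games was described by Ui (2000). Stern and Tettenhorst (2019) relate Shapley values to the Laplacian of the hypercube. A potential alone gives no polynomial bound, since there are local search problems in which every improving path is exponentially long (Schäffer and Yannakakis 1991). We view the scores as an electrical flow on the set of entities. Known bounds on the length of electrical flows (Lawler and Narayanan 2009; Schild, Rao and Srivastava 2018) are averages over the flow, so they say little about a starting point that carries an exponentially small part of it. Our main new ingredient is an expansion inequality that holds for *every* set of rejected entities.

**Paper structure.** Section 2 contains the definitions. We prove the upper bounds in Section 3 and present the lower bounds in Section 4. Section 5 discusses extensions and open problems. The remaining proofs are in the appendix.

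## 2 Preliminaries

### 2.1 Entities, distributions and classifiers

Fix a set $X$ of $n$ features. An *entity* is a function $e:X\to\{0,1\}$. We write $e^x$ for the entity obtained by flipping $x$, and $e^{xy}$ for $(e^x)^y$.

Given probabilities $0<p(x)<1$, the *product distribution* $\Pi$ sets each feature $x$ to $1$ independently with probability $p(x)$. Let $q_x(e)$ be the probability of the value that $e$ does *not* give to $x$. Then

$$q_x(e)+q_x(e^x)=1,\qquad \Pi(e)\,q_x(e)=\Pi(e^x)\,q_x(e^x). \tag{1}$$

A *Boolean classifier* $M$ maps each entity to $1$ (accepted) or $0$ (rejected). We write $\mu=\mathbb E[M]$, and we always assume that $\mu>0$.

### 2.2 The SHAP-score

For a real function $F$ on entities and $S\subseteq X$, let $\phi(F,e,S)$ be the expected value of $F$ conditioned on agreeing with $e$ on $S$. The SHAP-score is

$$\mathsf{SHAP}(F,e,x)=\sum_{S\subseteq X\setminus\{x\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big(\phi(F,e,S\cup\{x\})-\phi(F,e,S)\big).$$

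It is linear in $F$. We abbreviate $\mathsf{SHAP}(M,e,x)$ to $s_x(e)$. The *efficiency* property of the Shapley value states that

$$\sum_{x\in X}s_x(e)=M(e)-\mu. \tag{2}$$

The weight of $S$ in the definition equals $\int_0^1t^{|S|}(1-t)^{n-1-|S|}dt$ (Owen 1972). Hence, for a product $F(e)=\prod_y f_y(e(y))$,

$$\mathsf{SHAP}(F,e,x)=\big(f_x(e(x))-\mathbb Ef_x\big)\int_0^1\prod_{y\ne x}\big(t\,f_y(e(y))+(1-t)\,\mathbb Ef_y\big)\,dt. \tag{3}$$

### 2.3 Runs and rules

A feature $x$ is *blamed* at a rejected entity $e$ if $s_x(e)<0$. A *step* goes from a rejected entity $e$ to $e^x$, where $x$ is blamed at $e$. A *run* is a maximal sequence of steps, and its *length* is its number of steps.

A *rule* chooses the blamed feature to flip. It sees the entities visited so far and their exact scores, and it has no other access to $M$.

- The *greedy rule* chooses a feature with the smallest score, breaking ties by a fixed order.
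- The *proportional rule* chooses a blamed feature $x$ with probability proportional to $|s_x(e)|$.

## 3 Reaching Acceptance in Polynomially Many Steps

Our main result is the following.

**Theorem 3.1.** *Let $M$ be a Boolean classifier over $n$ features, and let $\Pi$ be a product distribution. Every run is finite and ends at an accepted entity. Moreover:*

1. *From every rejected entity $e$, the proportional rule takes more than $t$ steps with probability at most*
$$\sqrt{n/\Pi(e)}\;\exp\!\big(-t/(32n^2)\big).$$
2. *From every rejected entity $e$, there is a run of length at most $1+2n\ln(n/\Pi(e))$.*
3. *If $e$ is drawn from $\Pi$ conditioned on rejection, the proportional rule takes at most $n$ steps in expectation.*

None of these bounds depends on $\mu$, which may be exponentially small, or on how $M$ is represented. Taking $\Pi(e)=2^{-n}$ gives:

**Corollary 3.2.** *Under the uniform distribution, from every rejected entity, the proportional rule takes $O(n^3)$ steps in expectation, and some run has length $O(n^2)$.*

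The proof has three parts. Section 3.1 turns the scores into a flow on the set of entities. Section 3.2 shows that no set of rejected entities can trap this flow. Section 3.3 derives the bounds.

### 3.1 From SHAP-scores to a flow

We first recall the potential, in the form that we need.

**Lemma 3.3.** *There is a real function $P$ on entities such that $s_x(e)=q_x(e)\,\big(P(e)-P(e^x)\big)$ for all $e$ and $x$.*

*Proof.* Write $M=\sum_S a_S\,\xi_S$ in the basis $\xi_S(e)=\prod_{x\in S}(e(x)-p(x))$. By (3), $\mathsf{SHAP}(\xi_S,e,x)$ is $\xi_S(e)/|S|$ if $x\in S$, and $0$ otherwise. Also, $q_x(e)(\xi_S(e)-\xi_S(e^x))$ is $\xi_S(e)$ if $x\in S$, and $0$ otherwise. So $P=\sum_{S\neq\emptyset}a_S\,\xi_S/|S|$ has the required property. ∎

Every step strictly increases $P$, so a run never repeats an entity. By (2), some feature is blamed at every rejected entity. This proves the first assertion of Theorem 3.1.

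Define the *current* from $e$ to $e^x$ as

$$J(e,e^x)=-\Pi(e)\,s_x(e)=\Pi(e)\,q_x(e)\,\big(P(e^x)-P(e)\big).$$

By (1), we have $J(e^x,e)=-J(e,e^x)$. By (2),

$$\sum_{x}J(e,e^x)=\mu\,\Pi(e)\qquad\text{for every rejected } e. \tag{4}$$

An *arc* is a pair $(e,e^x)$ with positive current, and its *weight* is that current. Let $\mathrm{vol}(e)$ be the total weight of the arcs leaving $e$. At a rejected entity $e$, the possible steps are exactly these arcs, and the proportional rule takes the arc $(e,e')$ with probability $J(e,e')/\mathrm{vol}(e)$.

For a set $R$ of entities, let $\mathrm{vol}(R)=\sum_{e\in R}\mathrm{vol}(e)$. Let $\mathrm{out}(R)$ and $\mathrm{in}(R)$ be the total weights of the arcs that leave $R$ and that enter $R$. Let $\mathrm{Rej}$ be the set of rejected entities. Summing (4) gives

$$\mathrm{out}(R)=\mathrm{in}(R)+\mu\,\Pi(R)\qquad\text{for every }R\subseteq\mathrm{Rej}. \tag{5}$$

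**Lemma 3.4.** *Every rejected entity $e$ satisfies $\mathrm{vol}(e)\ge\mu\,\Pi(e)$. Moreover, $\mathrm{vol}(\mathrm{Rej})\le n\mu(1-\mu)$.*

*Proof.* The first claim follows from (4). For the second, let $m_x(e)$ be the expected value of $M$ when only $x$ is resampled in $e$. For $x\notin S$, the difference $\phi(M,e,S\cup\{x\})-\phi(M,e,S)$ is the conditional expectation of $M-m_x$ given the features in $S\cup\{x\}$. The score $s_x$ is a convex combination of these differences. Hence

$$\mathbb E|s_x|\le\mathbb E|M-m_x|=2\,\mathbb E[m_x(1-m_x)]\le2\mu(1-\mu).$$

The total weight of all arcs is $\frac12\sum_x\mathbb E|s_x|$, and the claim follows. ∎

### 3.2 The flow expands

The next lemma is the core of the proof. It is a discrete argument in the style of the Bochner and Kato inequalities, and it uses the fact that $M$ is constant on the rejected entities.

**Lemma 3.5.** *Every set $R\subseteq\mathrm{Rej}$ satisfies $\mathrm{vol}(R)\le(2n-1)\,\mathrm{out}(R)$.*

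*Proof.* For distinct features $x$ and $y$, consider the *square* $\{e,e^x,e^y,e^{xy}\}$, and let

$$H(e,x,y)=\Pi(e)\,q_x(e)\,q_y(e)\,\big(P(e^{xy})-P(e^x)-P(e^y)+P(e)\big).$$

By (1), this quantity can be expressed through either pair of parallel sides of the square:

$$H(e,x,y)=q_y(e^y)\,J(e^y,e^{xy})-q_y(e)\,J(e,e^x), \tag{6}$$

$$H(e,x,y)=q_x(e^x)\,J(e^x,e^{xy})-q_x(e)\,J(e,e^y). \tag{7}$$

At a rejected entity $e$, equation (4) reads $\sum_yq_y(e)(P(e^y)-P(e))=\mu$. Suppose that $e$ and $e^x$ are both rejected, and subtract the equation at $e$ from the one at $e^x$. Since $q_x(e)+q_x(e^x)=1$, we get

$$P(e^x)-P(e)=\sum_{y\ne x}q_y(e)\big(P(e^{xy})-P(e^x)-P(e^y)+P(e)\big).$$

Multiplying by $\Pi(e)q_x(e)$ gives $J(e,e^x)=\sum_{y\ne x}H(e,x,y)$.

Call an arc *internal* if both of its ends are in $R$, and let $I$ be the total weight of the internal arcs. Then

$$I=\sum_{(e,e^x)\text{ internal}}\ \sum_{y\ne x}H(e,x,y). \tag{8}$$

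Call a side of a square a *boundary edge* if exactly one of its ends is in $R$. We bound each term of (8) according to the position of the opposite side $\{e^y,e^{xy}\}$.

- **Both ends are in $R$.** If $(e^y,e^{xy})$ is an arc, then (8) also contains the term $H(e^y,x,y)=-H(e,x,y)$, and the two terms cancel. Otherwise $J(e^y,e^{xy})\le0$, and the term is negative by (6).

- **Exactly one end is in $R$.** The opposite side is a boundary edge. By (6), the term is at most $|J(e^y,e^{xy})|$. We charge the term to this edge.

- **Neither end is in $R$.** The other two sides are boundary edges. By (7), the term is at most $|J(e^x,e^{xy})|+|J(e,e^y)|$. We charge the term to these two edges.

Within one square, a boundary edge is charged at most once. Indeed, each side carries at most one arc. In the second case the square has exactly two sides inside $R$, and they are opposite to different boundary edges. In the third case it has exactly one side inside $R$.

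Each edge lies in $n-1$ squares. Using (5), we obtain

$$I\le(n-1)\big(\mathrm{out}(R)+\mathrm{in}(R)\big)\le2(n-1)\,\mathrm{out}(R).$$

The lemma follows because $\mathrm{vol}(R)=I+\mathrm{out}(R)$. ∎

### 3.3 Bounding the length of runs

**Proof of Theorem 3.1(1).** We adapt the conductance argument for nonreversible Markov chains (Mihail 1989). Add a vertex $*$, with an arc of weight $J(*,a)=\mu\,\Pi(a)$ to each rejected entity $a$. By (5), the weights entering and leaving any $R\subseteq\mathrm{Rej}$ are now equal. In particular, the weight entering a rejected entity $a$ is $\mathrm{vol}(a)$.

Consider the *lazy* process started at $e$. In each round it does nothing with probability $1/2$, and otherwise it takes a step of the proportional rule. For rejected $a$, let $\psi_t(a)$ be the probability of being at $a$ after $t$ rounds, divided by $\mathrm{vol}(a)$. Let $\psi_t=0$ at $*$ and at accepted entities. Write $\|\psi\|^2=\sum_{a\in\mathrm{Rej}}\mathrm{vol}(a)\psi(a)^2$.

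Fix $t$ and put $\psi=\psi_t$. All sums over $(a,b)$ below range over arcs. Let

$$D=\sum_{(a,b)}J(a,b)\big(\psi(a)-\psi(b)\big)^2.$$

Since $\sum_{(a,b)}J(a,b)(\psi(a)^2+\psi(b)^2)=2\|\psi\|^2$, we have

$$\sum_{(a,b)}J(a,b)\big(\psi(a)+\psi(b)\big)^2=4\|\psi\|^2-D. \tag{9}$$

For rejected $b$, the next value is the convex combination

$$\psi_{t+1}(b)=\sum_{a\,:\,(a,b)\text{ is an arc}}\frac{J(a,b)}{\mathrm{vol}(b)}\cdot\frac{\psi(a)+\psi(b)}2.$$

Jensen's inequality and (9) give $\|\psi_{t+1}\|^2\le\|\psi\|^2-D/4$.

To bound $D$ from below, let $R_\lambda=\{a:\psi(a)^2>\lambda\}$, which is a subset of $\mathrm{Rej}$ for every $\lambda\ge0$. By Lemma 3.5,

$$\sum_{(a,b)}J(a,b)\,\big|\psi(a)^2-\psi(b)^2\big|=\int_0^\infty2\,\mathrm{out}(R_\lambda)\,d\lambda\ \ge\ \frac1n\int_0^\infty\mathrm{vol}(R_\lambda)\,d\lambda=\frac{\|\psi\|^2}{n}.$$

By Cauchy–Schwarz and (9), the left-hand side is at most $2\|\psi\|\sqrt D$. Thus $D\ge\|\psi\|^2/(4n^2)$, and

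$$\|\psi_{t+1}\|^2\le\Big(1-\frac1{16n^2}\Big)\|\psi_t\|^2.$$

By Lemma 3.4, $\|\psi_0\|^2=1/\mathrm{vol}(e)\le1/(\mu\Pi(e))$ and $\mathrm{vol}(\mathrm{Rej})\le n\mu$. The probability that the lazy process is still rejected after $t$ rounds is therefore

$$\sum_{a\in\mathrm{Rej}}\mathrm{vol}(a)\,\psi_t(a)\le\sqrt{n\mu}\,\|\psi_t\|\le\sqrt{n/\Pi(e)}\;\exp\!\big(-t/(32n^2)\big).$$

The lazy process takes at most $t$ steps in $t$ rounds, so the same bound holds for the proportional rule. ∎

**Proof of Theorem 3.1(2).** Let $R_j$ be the set of entities reachable from $e$ in at most $j$ steps, and suppose that $R_k\subseteq\mathrm{Rej}$. For $j<k$, every arc that leaves $R_j$ enters $R_{j+1}\setminus R_j$. By (4), the volume of a rejected entity is at least the weight entering it. So Lemma 3.5 gives

$$\mathrm{vol}(R_{j+1})\ge\mathrm{vol}(R_j)+\mathrm{out}(R_j)\ge\frac{2n}{2n-1}\,\mathrm{vol}(R_j)\ge\exp\!\Big(\frac1{2n}\Big)\mathrm{vol}(R_j).$$

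By Lemma 3.4, $\exp(k/(2n))\,\mu\Pi(e)\le n\mu$. Hence $k\le2n\ln(n/\Pi(e))$. ∎

**Proof of Theorem 3.1(3).** Draw the starting entity from $\Pi$, and take no step if it is accepted. Let $h(b)$ be the probability of visiting the rejected entity $b$. We show that $h(b)\le\mathrm{vol}(b)/\mu$ by induction in increasing order of $P$. Summing over the arcs $(a,b)$ with $a$ rejected, and using (5),

$$h(b)=\Pi(b)+\sum_ah(a)\frac{J(a,b)}{\mathrm{vol}(a)}\le\Pi(b)+\frac{\mathrm{in}(\{b\})}{\mu}=\frac{\mathrm{vol}(b)}\mu.$$

The expected length is $\sum_bh(b)$, which is at most $n(1-\mu)$ by Lemma 3.4. Conditioning on a rejected start divides it by $1-\mu$. ∎

## 4 Limits on Following the SHAP-Score

One might expect the greedy rule to do at least as well as a random choice. In this section we show that it can do exponentially worse, that the same holds for every deterministic rule, and that the quadratic bound in Corollary 3.2 is optimal.

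**Theorem 4.1.** *The following hold under the uniform distribution, where the lower bounds hold for infinitely many $n$.*

1. *There are decision trees of size $n^{O(1)}$ on which the greedy rule takes $2^{\Omega(n)}$ steps from some entity.*
2. *The following problem is PSPACE-complete. Given a decision tree, a rejected entity $e$ and a feature $x$, decide whether $x$ has value $1$ at the end of the greedy run from $e$.*
3. *For every deterministic rule, there are classifiers on which it takes $2^{\Omega(n)}$ steps from some entity.*
4. *There are classifiers and entities from which every run has length $\Omega(n^2)$.*

The proof rests on a lemma that lets us prescribe the scores on a subcube. We state it and then prove items (1) and (2). The lemma is proved in Appendix A, and items (3) and (4) are proved in Appendix B.

### 4.1 Prescribing the scores

For $Q:\{0,1\}^m\to\mathbb Z$, the *gain* of coordinate $i$ at $y$ is $\nabla_iQ(y)=Q(y^i)-Q(y)$. We use entities $(y,z)$ with $m$ *main* features $y_1,\dots,y_m$ and $N$ *auxiliary* features $z_1,\dots,z_N$.

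**Lemma 4.2.** *Let $m,b\ge1$ be integers, let $N=128(2m+b+3)$, and let $Q:\{0,1\}^m\to\mathbb Z$ satisfy $|Q|\le2^b$. There are a classifier $M$ and a number $\eta>\mu$ such that, under the uniform distribution and for every $y$:*

- *(a) $M$ rejects $(y,0)$, and it accepts $(y,z)$ whenever $z$ contains exactly one $1$.*
- *(b) At $(y,0)$, every auxiliary feature has score $-\big(\mu+\sum_is_{y_i}(y,0)\big)/N$.*
- *(c) $s_{y_i}(y,0)=-\eta\,\nabla_iQ(y)$ for all $i$, and the numbers $\eta$ and $\mu$ depend only on $m$ and $b$.*

*Suppose also that $Q$ is given as a sum of integer-valued functions, each presented as a table over at most $d$ coordinates, where $1\le d\le m$. Then, in time polynomial in $m$, $b$, $2^d$ and the size of the tables, one can construct a decision tree that satisfies (a), (b) and, for some $\eta>\mu$:*

- *(c′) $|s_{y_i}(y,0)+\eta\,\nabla_iQ(y)|\le\eta/4$ for all $y$ and $i$.*

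### 4.2 Simulating programs with the greedy rule

The usual hard instances of local search keep the search on its path by means of very large penalties. These do not work here. By (b), a large negative gain makes the auxiliary features heavily blamed, and flipping one of them ends the run. We therefore build a long ascent along which *all* gains are bounded.

**Programs.** A program has Boolean cells and a cyclic list of $\Lambda=2^\lambda$ instructions. Each instruction sets one cell to a Boolean function of at most two other cells. A *state* $v$ consists of the cells and a program counter $\mathrm{pc}\in\{0,\dots,\Lambda-1\}$, stored in $\lambda$ bits with a cyclic Gray code.

A state is *final* if $\mathrm{pc}=0$ and a designated cell **stop** is $1$. In any other state, the program makes a *move*. If the target of the current instruction does not yet have the required value, the move flips it. Otherwise the move advances $\mathrm{pc}$. Each move thus flips exactly one bit. Let $A_i(v)$ be $1$ if the move from $v$ flips bit $i$, and $0$ otherwise. In a final state all $A_i(v)$ are $0$.

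Our programs count their passes through the list in two $\kappa$-bit registers $c$ and $c'$. The first half of the list sets $c':=c+1$, using carry cells, and does not write to $c$. The second half sets $c:=c'$ and does not write to $c'$. The other instructions, including any padding, write only to other cells. Execution starts with $\mathrm{pc}=c=0$ and reaches a final state in fewer than $2^\kappa$ passes.

**A clock.** Let $\mathrm{pass}(v)$ be $c$ if $\mathrm{pc}<\Lambda/2$, and $c'-1$ otherwise. Let $\mathrm{done}(v)$ be $1$ if the target of the current instruction has the required value, and $0$ otherwise. Define

$$\tau(v)=2\big(\Lambda\cdot\mathrm{pass}(v)+\mathrm{pc}\big)+\mathrm{done}(v).$$

During the execution, $\mathrm{pass}(v)$ is the number of completed passes. Hence a move that writes a cell increases $\tau$ by $1$, and a move that advances $\mathrm{pc}$ increases it by $1$ or $2$.

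**The function $Q$.** Represent each bit of the state by a *triple* of main features. Let $v(y)$ be the state obtained by taking the majority of each triple. Let $u_i(y)$ be $1$ if triple $i$ is not unanimous, and $0$ otherwise. Define

$$Q(y)=4\,\tau(v(y))+\sum_iu_i(y)\,\big(3A_i(v(y))-2\big).$$

Once $\mathrm{pc}$ is fixed, $\mathrm{pass}$ is an affine function of the cells, while $\mathrm{done}$ and each $A_i$ depend on at most four cells. Splitting on the value of $\mathrm{pc}$ therefore writes $Q$ as a sum of polynomially many integer-valued functions of $O(\lambda)$ features each. Also, $|Q|\le2^b$ with $b=O(\kappa+\lambda+\log m)$. So Lemma 4.2 yields, in polynomial time, a decision tree satisfying (a), (b) and (c′).

**Three steps simulate one move.** Suppose that all triples are unanimous and represent a non-final state $v$ of the execution. Let its move flip bit $i$ and lead to $v'$. Then $A_i(v')=0$, since the execution never returns to $v$.

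1. Initially, the three features of triple $i$ have gain $1$. All other main features have gain $-2$.

2. Suppose that one of these three features has been flipped. Each of the other two has gain $4(\tau(v')-\tau(v))-3\in\{1,5\}$. The flipped feature has gain $-1$, and all other main features have gain $-2$.

3. Suppose that two of them have been flipped, so that the majority state is $v'$. The third has gain $2$. The two flipped features have gain $-1$ or $-5$, and all other main features have gain $1$ or $-2$.

In each case, the features of triple $i$ that have not yet been flipped have gain at least $1$, and they exceed every other main feature in gain by at least $1$. By (c′), their scores are at most $-3\eta/4$ and are smaller than those of all other main features. All gains lie in $[-5,5]$, so by (b) the auxiliary scores have absolute value at most $7m\eta/N<\eta/4$. Hence the greedy rule flips the three features of triple $i$, and arrives at the unanimous representation of $v'$.

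At the representation of the final state, all gains are $-2$, so no main feature is blamed. The greedy rule then flips an auxiliary feature, and the run ends by (a).

**Proof of Theorem 4.1(1).** Take the program that only counts its passes and copies the top bit of $c$ to **stop**. It has $O(\kappa)$ cells and instructions, and it makes at least $2^{\kappa-1}$ passes. The tree has $n=O(\kappa)$ features and size $n^{O(1)}$. ∎

**Proof of Theorem 4.1(2).** SHAP-scores of decision trees are computable in polynomial time (Arenas et al. 2021), and every run is finite. So the run can be simulated in polynomial space.

For hardness, take a deterministic polynomial-space machine that always halts, together with an input. Store its configuration in the cells. In each pass, the program evaluates a circuit for the next configuration and copies the result back. It then records in **stop** whether the machine has halted, and in a cell **out** whether it has accepted. A polynomial $\kappa$ suffices. Let $e=(y,0)$, where $y$ is the unanimous representation of the initial state, and let $x$ be a feature in the triple of **out**. Then $x$ has value $1$ at the end of the greedy run if and only if the machine accepts. ∎

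## 5 Extensions and Future Work

The proportional rule does not need exact scores. Under the uniform distribution, choose $t_0=O(n^3)$ so that the bound in Theorem 3.1(1) is at most $1/4$. Consider any rule whose choice at each step is within total variation distance $1/(4t_0)$ of the proportional choice. The two rules can be coupled to agree for $t_0$ steps with probability at least $3/4$. So, from every entity, the perturbed rule succeeds within $t_0$ steps with probability at least $1/2$, and it takes at most $2t_0$ steps in expectation. It is therefore enough to report each feature's share of the blame to $O(\log n)$ bits.

Several questions remain. We have placed the worst-case expected length of the proportional rule under the uniform distribution between $\Omega(n^2)$ and $O(n^3)$, and we do not know the right exponent. Our model lets the applicant change every feature and only counts steps, so it ignores immutable features and the cost of changes. Finally, our proofs use both the independence of the features and the fact that they are binary. It would be interesting to know how far either assumption can be relaxed.

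---

# Supplementary Material: Technical Appendix

## A Proof of Lemma 4.2

Let $\ell=4(2m+b+3)$, so that $N=32\ell$ and $\ell\ge24$. For the first part of the lemma, put $d=m$. In both parts, $1\le d\le\ell$.

Write $\chi_S(y)=(-1)^{\sum_{i\in S}y_i}$, and expand $Q=\sum_S\hat Q(S)\chi_S$. The numbers $c_S=2^{m+3}\hat Q(S)$ are integers. They vanish when $|S|>d$, and they satisfy

$$\sum_S|c_S|\le2^{\ell/4},\qquad\sum_{S\ni i}c_S\,\chi_S(y)=-2^{m+2}\,\nabla_iQ(y). \tag{10}$$

**Gadgets.** A *gadget* is a triple $(u,S,\sigma)$, where $u\in\{0,1\}^{4\ell}$, $S\subseteq\{1,\dots,m\}$ has size at most $d$, and $\sigma\in\{-1,1\}$. It *covers* all cyclic shifts of the words

$$1\,u\,v\,1\,0^{N-4\ell-d-2},\qquad v\in\{0,1\}^d.$$

If $z$ is a shift of such a word, the gadget accepts $(y,z)$ exactly when

$$\sigma\,\chi_S(y)\,(-1)^{v_1+\dots+v_{d-|S|}}=1. \tag{11}$$

The final block of zeros is longer than $N/2$ and lies cyclically between two ones. So $z$ determines the shift, $u$ and $v$. In particular, gadgets with different words $u$ cover disjoint sets.

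The *level* of a gadget is $2$ plus the number of ones in $u$. We use the levels from $k_0=\ell+2$ to $K=2\ell+2$. Each of them offers at least $\binom{4\ell}{\ell}\ge4^\ell$ choices of $u$.

Given gadgets with distinct words $u$, let $M$ accept $(y,z)$ if some gadget accepts it or if $z$ contains exactly one $1$. Then (a) holds. The classifier, the distribution and the entity $(y,0)$ are all invariant under cyclic shifts of $z$. So all auxiliary features have the same score at $(y,0)$, and (b) follows from (2). Counting the covered words gives

$$\mu\le N(1+2^{4\ell+d})\,2^{-N}<N\,2^{-24\ell}. \tag{12}$$

**The contribution of a gadget.** For $0\le k\le N-d$, define

$$\omega_k=\int_0^1\Big(\frac{1-t}2\Big)^k\Big(\frac{1+t}2\Big)^{N-d-k}t^{d-1}\,dt.$$

Fix a gadget of level $k$ and one of its $N$ shifts. Its contribution to $M$ is $\frac12G(1+\Gamma)$. Here $G$ is the indicator that $k$ specified auxiliary features are $1$ and $N-d-k$ others are $0$, and $\Gamma$ is the left-hand side of (11).

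The function $G$ does not depend on $y$, so it contributes nothing to the score of $y_i$. The function $G\Gamma$ is a product with exactly $d$ nonconstant sign factors. By (3), the score of $y_i$ for $G\Gamma$ at $(y,0)$ is $\sigma\chi_S(y)\,\omega_k$ if $i\in S$, and $0$ otherwise.

Let $W_S$ be the sum of $\sigma\omega_k$ over all gadgets with set $S$. By linearity,

$$s_{y_i}(y,0)=\frac N2\sum_{S\ni i}W_S\,\chi_S(y). \tag{13}$$

Restricting the integral to $t\in[1/2,3/4]$ gives

$$\omega_K\ge\tfrac14\cdot8^{-K}\,(3/4)^N\,2^{-\ell}\ge2^{-23\ell-8}\ge2^{-24\ell}. \tag{14}$$

Put $\eta=2^{m+1}N\omega_K$. By (12) and (14), we have $\eta>\mu$.

**The exact construction.** For each $S$, use $|c_S|$ gadgets of level $K$ with set $S$ and the sign of $c_S$. Add gadgets of level $K$ with $S=\emptyset$ until there are exactly $2^{\ell/4}$ gadgets, which is possible by (10). Then $W_S=c_S\,\omega_K$ for all $S\ne\emptyset$. So (10) and (13) give $s_{y_i}(y,0)=-\eta\nabla_iQ(y)$.

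Since $d\ge1$, each gadget accepts exactly half of the entities whose auxiliary part it covers. Hence $\mu$, like $\eta$, depends only on $m$ and $b$. This proves (c).

**The decision tree.** We now use the levels as the positions of a number system. Let $r_k=\omega_k/\omega_{k+1}$. Then $r_k\ge1$. By Cauchy–Schwarz, $\omega_{k+1}^2\le\omega_k\,\omega_{k+2}$, so the sequence $r_k$ is nonincreasing.

We have $\omega_0\le1$. Since $\frac{1-t}2\cdot\frac{1+t}2\le\frac14$ and $\frac{1-t}2\le\frac12$, we also have $\omega_{16\ell}\le2^{-N+d}\le2^{-31\ell}$. Together with (14), this gives, for $k_0\le k<K$,

$$r_k^{\ell}\le\frac{\omega_0}{\omega_K}\le2^{24\ell},\qquad r_k^{16\ell}\ge\frac{\omega_K}{\omega_{16\ell}}\ge2^{7\ell}.$$

Thus $2^{1/4}\le r_k\le2^{24}$ in this range. In particular, $\omega_{k_0}\ge2^{\ell/4}\omega_K\ge|c_S|\,\omega_K$.

For each $S$ with $c_S\ne0$, expand $|c_S|\,\omega_K$ greedily in the units $\omega_{k_0},\dots,\omega_K$. Every digit is at most $2^{24}$, and the remainder is smaller than $\omega_K$. At each level, use as many gadgets as the digit prescribes, with set $S$ and the sign of $c_S$. A level needs at most $2^{24+m}\le4^\ell$ gadgets, so there are enough words $u$.

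Now $|W_S-c_S\,\omega_K|\le\omega_K$ for all $S$. By (10) and (13), each main score differs from $-\eta\nabla_iQ(y)$ by at most $\frac N2\,2^m\omega_K=\eta/4$. This proves (c′).

It remains to bound the size. Each table contributes at most $2^d$ nonzero coefficients, and each coefficient needs $O(\ell)$ gadgets. Each gadget covers $N2^d$ words. The tree first reads $z$ along the prefix tree of the covered words and the words with exactly one $1$, and it rejects if $z$ leaves this prefix tree. It then reads at most $d$ main features to evaluate (11). The numbers $\omega_k$ are rational and computable in polynomial time, so the whole construction runs within the stated bound. ∎

## B Proof of Theorem 4.1, Items (3) and (4)

Both proofs use the exact part of Lemma 4.2 through the following consequence of (b), (c) and $\eta>\mu$:

$$\text{if }\ \sum_i\nabla_iQ(y)\ge1,\ \text{ then the features blamed at }(y,0)\text{ are exactly the }y_i\text{ with }\nabla_iQ(y)>0. \tag{15}$$

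Call a path $\gamma_0,\dots,\gamma_L$ with unit steps in an integer lattice *spread* if

$$\|\gamma_s-\gamma_t\|_1\ge\min(|s-t|,3)\qquad\text{for all }s,t.$$

Such paths are familiar from the study of circuit codes (Klee 1967).

### B.1 Deterministic rules

**A long spread path.** Take a Hamiltonian path of $\{0,1\}^\kappa$, scale it by $3$, and subdivide it into unit steps. Two points on the same original edge, or on consecutive edges, are as far apart as their indices. Two points on disjoint edges differ by $3$ in some coordinate. So the path is spread. Writing each coordinate $j$ as $1^j0^{3-j}$ preserves distances, and gives a spread path $\gamma_0,\dots,\gamma_L$ in $\{0,1\}^{3\kappa}$ with $L=3(2^\kappa-1)$.

Use $m=12\kappa$ main features, in $3\kappa$ groups of four, and let $\pi(y)$ be the vector of parities of the groups. The map $\pi$ does not increase distances. Put $b=\kappa+2$. This fixes $N$, $\eta$ and $\mu$ before $Q$ is chosen.

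**The adversary.** We define $Q$ while simulating the rule. We maintain points $a_t\in\{0,1\}^m$ with $\pi(a_t)=\gamma_t$ and $Q(a_t)=t$, starting from any $a_0$ with $\pi(a_0)=\gamma_0$.

At stage $t<L$, give the value $t+1$ to the four neighbors of $a_t$ that project to $\gamma_{t+1}$. Give the value $t$ to all other neighbors of $a_t$ that have no value yet.

We check that this is consistent. A point that already has a value is within distance $1$ of some $a_s$ with $s<t$. If it is also a neighbor of $a_t$, then $s\ge t-2$, because the path is spread. So it is either $a_{t-1}$ or the other common neighbor $w$ of $a_{t-2}$ and $a_t$. Neither of these projects to $\gamma_{t+1}$, again because the path is spread. The point $w$ received its value at stage $t-2$, so that value is $t-2$ or $t-1$.

Thus exactly four gains at $a_t$ are positive, and the gains add up to at least $4-1-2=1$. By (15), exactly these four features are blamed. By (b) and (c), the values assigned so far determine all the scores at $(a_t,0)$. We present these scores to the rule, and its choice defines $a_{t+1}$.

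At the end, set $Q=0$ at the remaining points. Then $|Q|\le2^b$. The classifier given by Lemma 4.2 produces exactly the scores that we presented, so the rule takes at least $L$ steps on it. Since $n=m+N=O(\kappa)$, this proves item (3). ∎

### B.2 A quadratic lower bound for all runs

Let $h$ be a positive multiple of $3$. Use $m=8h$ main features, in two blocks of size $4h$. The function $Q$ will depend only on the numbers of ones in the two blocks, so we define it on points of $\mathbb Z^2$. From a point of $[h,3h]^2$, each of the four lattice moves is realized by at least $h$ and at most $3h$ features.

Let $\gamma_0,\dots,\gamma_L$ traverse the rows of $[h,3h]^2$ at heights $h,h+3,\dots,3h$ in alternating directions, joining consecutive rows by vertical segments of length $3$. This path is spread. It has length $L=\Theta(h^2)$, and it makes only $O(h)$ turns. At $\gamma_t$, let $f_t$ and $g_t$ be the numbers of features that lead to $\gamma_{t+1}$ and to $\gamma_{t-1}$, respectively.

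**The function $Q$.** Set $Q(\gamma_0)=0$. At stage $t<L$, set $Q(\gamma_{t+1})=Q(\gamma_t)+\delta_t$, for a positive integer $\delta_t$ chosen below. Give the value $Q(\gamma_t)$ to the other neighbors of $\gamma_t$ that have no value yet. At the end, set $Q=0$ elsewhere.

As in Section B.1, at most two neighbors of $\gamma_t$ have a value before stage $t$. One is $\gamma_{t-1}$. The other exists only if the path turns at $\gamma_{t-1}$. It is the fourth corner of that turn, and its value is $Q(\gamma_{t-2})$.

Let $\lambda_t$ be the sum of the magnitudes of the negative gains at $\gamma_t$. Then $\lambda_0=0$. If the path does not turn at $\gamma_{t-1}$, then $\lambda_t=g_t\delta_{t-1}$. If it does, then

$$g_t\delta_{t-1}\le\lambda_t\le g_t\delta_{t-1}+3h(\delta_{t-1}+\delta_{t-2}).$$

Choose $\delta_t=\lfloor\lambda_t/f_t\rfloor+1$. The gains at $\gamma_t$ then add up to $f_t\delta_t-\lambda_t\ge1$, and only the features that lead to $\gamma_{t+1}$ have positive gain.

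**The size of $Q$.** Let $B_t\le2^{8h}$ be the number of vectors $y$ whose block weights are $\gamma_t$. Counting the edges between consecutive classes gives $B_tg_t=B_{t-1}f_{t-1}$, and hence $B_t\le3B_{t-1}$.

Put $F_t=B_tf_t\delta_t$. Then $B_tg_t\delta_{t-1}=F_{t-1}$, so the sequence $F_t$ is increasing. Since every $g_t$ is at least $h$, we also have

$$3hB_t\delta_{t-1}\le3F_{t-1},\qquad 3hB_t\delta_{t-2}\le9F_{t-2}.$$

From $F_t\le B_t\lambda_t+B_tf_t$ we obtain $F_0\le3h\,2^{8h}$ and

$$F_t\le\begin{cases}13F_{t-1}+3h\,2^{8h}&\text{if the path turns at }\gamma_{t-1},\\ F_{t-1}+3h\,2^{8h}&\text{otherwise.}\end{cases}$$

There are $O(h)$ turns and $O(h^2)$ stages. So $\delta_t\le F_t\le2^{O(h)}$ for all $t$, and $|Q|\le2^{O(h)}$.

Lemma 4.2 now gives a classifier with $n=O(h)$ features. Start at $(y,0)$, where $y$ has block weights $\gamma_0$. By (15), every run follows the whole path, so its length is at least $L=\Omega(n^2)$. This proves item (4). ∎
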